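# Implicit Under-Parameterization in Kernel Bootstrapping Does Not Require Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel model of bootstrapped value learning, $k$ fitting iterations act on rewards through $M_k=I+S+\dots+S^{k-1}$, where $S$ is the discounted transition matrix times a kernel smoother. Kumar et al. (2021) argued that the effective rank of $M_k$ decreases along some subsequence of iterations when $S$ is normal. We remove normality by comparing all singular values of $M_k$ with an explicit profile, built from the singular values of $I-S$, whose effective rank never increases. For every power-bounded $S$, the comparison holds with dimension-free losses at some iteration in each window $[K,2K]$. Under a sector condition on the dynamics, it holds at every iteration and for every kernel. For aperiodic reversible dynamics, its relative error is $O(1/k)$, which is optimal. The comparison also determines how far the rank falls.

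## 1 Introduction

Value networks trained by bootstrapping tend to lose effective rank. Kumar et al. (2021) named this phenomenon *implicit under-parameterization* and analyzed it in a kernel regression model. Their Theorem 4.1 assumes that the iteration matrix $S=\gamma P^\pi A$ is normal. It asserts that the effective rank of $M_k$, and the ratios of its singular values, decrease along an infinite sequence of iterations. If $S$ is positive semi-definite, the decrease occurs at every iteration.

That analysis has three limitations. First, normality is rare: even for symmetric $P^\pi$, it typically fails unless the kernel commutes with the dynamics. Second, nothing bounds the gaps in the sequence. This matters because every bounded integer sequence has a constant subsequence. Third, the theorem does not say how much rank is lost.

Our main contribution is a description of the whole singular spectrum of $M_k$ that addresses all three points. Its $i$-th singular value behaves like $\min(k,1/s_i)$, where $s_i$ is the $i$-th smallest singular value of $I-S$. We prove this for arbitrary stable dynamics along a sequence with controlled gaps (Theorem 4.1), for sectorial dynamics at every iteration (Theorem 4.2), and for reversible dynamics with the optimal error (Theorem 4.3). The resulting monotonicity statements are approximate, and we show that exact monotonicity is false once normality is dropped.

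## 2 Preliminaries

Let $P^\pi$ be the transition matrix of a fixed policy on $n$ state-action pairs, $R$ the reward vector, and $\gamma\in[0,1)$ the discount. Let $\mu$ be the data distribution, with full support. Norms, adjoints and singular values are taken in $L^2(\mu)$; uniform $\mu$ gives the setting of Kumar et al.

Kernel ridge regression with kernel operator $G$ and coefficient $c>0$ applies the smoother $A=G(cI+G)^{-1}$. We use only that $A$ is self-adjoint and $0\preceq A\preceq I$. Starting from $Q_0=0$, the iteration $Q_{k+1}=A(R+\gamma P^\pi Q_k)$ gives
$$Q_k=AM_kR,\qquad M_k=\sum_{j=0}^{k-1}S^j,\qquad S=\gamma P^\pi A .$$
The data are *on-policy* if $\mu$ is stationary for $P^\pi$. In that case $\|P^\pi\|\le1$ and $\|S\|\le1$.

For a nonzero matrix $X$ with singular values $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, put
$$\tau_r(X)=\frac{\sum_{i>r}\sigma_i(X)}{\sum_i\sigma_i(X)},\qquad \operatorname{srank}_\delta(X)=\min\{r\ge0:\tau_r(X)\le\delta\}.$$

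Let $s_1\le\dots\le s_n$ be the singular values of $T=I-S$. Define the *profile*
$$\phi_k(s)=\frac{1-(1-s)_+^k}{s},\qquad \phi_k(0)=k,\qquad D_k=\operatorname{diag}\big(\phi_k(s_1),\dots,\phi_k(s_n)\big).$$

**Lemma 2.1.** *For $s\ge0$,*
$$\tfrac12\min(k,1/s)\le\frac1{s+1/k}\le\phi_k(s)\le\min(k,1/s).\tag{1}$$
*For $l\ge k$, both $\phi_k$ and $\phi_l/\phi_k$ are nonincreasing in $s$. Consequently $\tau_r(D_l)\le\tau_r(D_k)$ for every $r$.*

If $0\preceq S\preceq I$, then $\sigma_i(M_k)=\phi_k(s_i)$, and the lemma gives the monotonicity found by Kumar et al. in the positive semi-definite case. For non-normal $S$, the singular values of $M_k$ are not functions of the $s_i$.

## 3 Limits of Exact Rank Monotonicity

We first identify which statements cannot hold.

**Proposition 3.1.**

(a) *For every $n\ge2$ and $\delta>0$, there is an on-policy instance with normal $S$ such that $\operatorname{srank}_\delta(M_n)\le1$ and $\operatorname{srank}_{1/4}(M_{n+1})\ge n/2$.*

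(b) *For every sufficiently large $k$, there is a three-state instance with $P^\pi$ symmetric and positive semi-definite in which $r_j=\sigma_2(M_j)/\sigma_1(M_j)$ satisfies*
$$r_{2k}>\Big(1+\frac1{20k}\Big)r_k .$$
*Moreover, $(r_j)$ has no infinite nonincreasing subsequence.*

By (a), a general theorem must skip some iterations. By (b), the ratio statement of Kumar et al. cannot extend to non-normal matrices without an error term.

Their theorem also asserts that $\sigma_i(M_k)/\sigma_j(M_k)\le\sigma_i(S)/\sigma_j(S)$ along the sequence, whenever $\sigma_i(S)<\sigma_j(S)$. This fails already for $S=\operatorname{diag}(1/2,1/10)$, where the left side is always at least $1/2$ and the right side is $1/5$. We use none of these assertions.

## 4 Theoretical Analysis without Normality

### 4.1 Analysis for Arbitrary Stable Dynamics

Our only assumption here is
$$\|S^j\|\le\kappa\qquad\text{for all }j\ge0.\tag{2}$$
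It holds for some $\kappa$ whenever the spectral radius of $S$ is below one. It holds with $\kappa=1$ for every such normal $S$. It also holds with $\kappa=1$ for on-policy data, whatever the dynamics and the kernel.

**Theorem 4.1.** *Assume (2). There is a set $\mathcal K$ of iterations that meets $[K,2K]$ for every integer $K\ge1$, such that for all $k\in\mathcal K$ and all $i$,*
$$\sigma_i(M_k)\le4\kappa\,\phi_k(s_i),\qquad \sigma_{\lceil i/2\rceil}(M_k)\ge\frac{\phi_k(s_i)}{180\kappa^4}.\tag{3}$$
*The upper bound holds at every iteration. With $C=1440\kappa^5$, for all $k\le l$ in $\mathcal K$ and all $\delta>0$,*
$$\operatorname{srank}_{C\delta}(M_l)\le\operatorname{srank}_\delta(D_l)\le\operatorname{srank}_\delta(D_k)\le2\operatorname{srank}_{\delta/C}(M_k).\tag{4}$$

The set $\mathcal K$ does not depend on $\delta$. The constants do not depend on $n$, on a spectral gap, or on the conditioning of eigenvectors. The matrix $S$ need not be diagonalizable.

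**Proof strategy.** The difficulty is to avoid cancellation in $M_k$ at all scales with a single $k$. Since $M_m=M_{k+m}-S^mM_k$, the matrices $M_k$ and $M_{k+m}$ cannot both be small at scale $m$. We therefore choose $k$ one digit at a time, from the coarsest scale to the finest. Later digits are too small to undo earlier choices (Appendix B).

### 4.2 Analysis at Every Fitting Iteration

No iteration needs to be skipped under the *Ritt condition*
$$\|S^j\|\le\kappa\quad\text{and}\quad j\,\|S^j(I-S)\|\le\kappa\qquad\text{for all }j\ge0.\tag{5}$$

**Theorem 4.2.** *Assume (5). For all $k$ and $i$,*
$$\frac{\phi_k(s_i)}{6\kappa^2}\le\sigma_i(M_k)\le4\kappa\,\phi_k(s_i).$$
*Hence, with $C=24\kappa^3$, we have $\operatorname{srank}_{C\delta}(M_l)\le\operatorname{srank}_{\delta/C}(M_k)$ for all $k\le l$ and $\delta>0$.*

Condition (5) can be checked on the dynamics alone. For $b\ge1$, let $\Omega_b=\{z\in\mathbb C:|1-z|\le b(1-|z|)\}$. The numerical range of $X$ is the set of values $\langle x,Xx\rangle$ over complex unit vectors $x$.

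**Proposition 4.1.** *Suppose the data are on-policy and the numerical range of $P^\pi$ lies in $\Omega_b$. Then (5) holds with $\kappa=5b+6$ for every kernel and discount.*

*Some finite $b$ works for every irreducible aperiodic $P^\pi$. If the chain induced on states is reversible with nonnegative spectrum (for example, lazy and reversible), then $b=6$ works.*

When $P^\pi$ itself is reversible, the constant factors tend to one.

**Theorem 4.3.** *Let $S=PA$, where $P$ and $A$ are self-adjoint, $-\nu I\preceq P\preceq I$ for some $\nu\in[0,1)$, and $0\preceq A\preceq I$. There is a constant $C$, depending only on $\nu$, such that for all $k$ and $i$,*
$$e^{-C/k}\phi_k(s_i)\le\sigma_i(M_k)\le e^{C/k}\phi_k(s_i).\tag{6}$$
*Hence, for all $k\le l$, $i>j$ and $\delta>0$,*
$$\frac{\sigma_i(M_l)}{\sigma_j(M_l)}\le e^{4C/k}\,\frac{\sigma_i(M_k)}{\sigma_j(M_k)},\qquad \operatorname{srank}_{e^{4C/k}\delta}(M_l)\le\operatorname{srank}_\delta(M_k).$$

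The theorem applies with $P=\gamma P^\pi$ and any kernel; no commutation is assumed. For lazy reversible chains, $C$ is absolute. By Proposition 3.1(b), the order $1/k$ cannot be improved, either in (6) or in the ratio bound. Reversibility of $P^\pi$ is natural for state values or deterministic policies. With several actions per state it is restrictive, and Proposition 4.1 is the relevant result.

**Proof strategy.** The matrix $M_k^{-1}$ differs from $T$ by $O(1/k)$ in norm. This is as large as the small singular values themselves, so additive perturbation bounds do not suffice. We instead follow a singular value $t$ along the segment from $T$ to $M_k^{-1}$. Its left and right singular vectors are within $O(\sqrt t)$ of each other, and an exact identity shows that this discrepancy enters only quadratically (Appendix C).

### 4.3 How Far Does the Rank Fall?

Under polynomial growth of the $s_i$, the losses above do not affect the order of the rank at a fixed threshold.

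**Corollary 4.1.** *Assume (2), and fix $\delta\in(0,1)$ and $\alpha>0$. Suppose $s_i\asymp\varepsilon+((i-1)/n)^\alpha$ for some $\varepsilon>0$. Let $k\in\mathcal K$, or let $k$ be arbitrary if (5) holds. If $L=\min(k,1/\varepsilon)$ lies in $[2,n^\alpha]$, then*

- *for $\alpha>1$, $\ \operatorname{srank}_\delta(M_k)\asymp nL^{-1/\alpha}$;*
- *for $\alpha=1$, $\ \operatorname{srank}_\delta(M_k)\le\lceil nL^{-c_0}\rceil$ with $c_0>0$;*
- *for $\alpha<1$, $\ \operatorname{srank}_\delta(M_k)\asymp n$.*

*All constants depend only on $\delta$, $\alpha$, $\kappa$ and the constants in the hypothesis.*

For example, take the lazy random walk on a $d$-dimensional discrete torus, with any kernel satisfying $\|I-A\|\le1-\gamma$. The hypothesis then holds with $\varepsilon=1-\gamma$ and $\alpha=2/d$. The rank is of order $n/\sqrt L$ for $d=1$, decays polynomially in $L$ for $d=2$, and remains of order $n$ for $d\ge3$.

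## 5 Related Work

The model is due to Kumar et al. (2021), who built on the analysis of self-distillation by Mobahi et al. (2020). The monotone-ratio argument in Lemma 2.1 comes from these works. Later studies treat feature rank and feature learning under temporal-difference updates in other models (Lyle et al., 2022; Li et al., 2026). Dubail et al. (2025) observe that the successor measure need not be approximately low-rank, which agrees with the last case of Corollary 4.1.

The closest mathematical precedent is Theorem 1.2 of Chatterjee (2023). It controls empirical averages of a non-reversible chain by one singular value of $I-P$, with a lower bound attained somewhere in each window $[K,2K]$. Xu (2026) and Eberle and Lörler (2026) develop this singular value gap further. Our upper bound is Chatterjee's Poisson equation argument, applied to each singular value. The new step in Theorem 4.1 is to find one iteration that serves all singular values at once. Our choice of digits is modeled on nested-interval arguments for lacunary sequences (Katznelson, 2001).

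Delyon and Delyon (1999) and Badea and Seifert (2016) use numerical ranges to obtain Ritt-type bounds for products of projections. Proposition 4.1 adapts that idea. We know of no earlier dimension-free relative estimate of the form (6).

## 6 Discussion

In the kernel model, rank loss is governed by the small singular values of $I-S$. Up to the stated losses, bootstrapping reveals their reciprocals, capped at the number of iterations. This mechanism does not depend on normality.

The constants in Theorems 4.1 and 4.2 are large and have not been optimized. We do not know whether the factor two in (4) can be brought close to one for large $K$. All our results concern $M_k$, and we make no claim about the features of trained networks.

# Appendices

We work in an orthonormal basis of $L^2(\mu)$. We use the min-max principle and Weyl's inequalities
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad |\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|.$$
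Let $V_i$ be the span of the right singular vectors of $T$ for $s_1,\dots,s_i$. Thus $\|Tx\|\le s_i\|x\|$ on $V_i$, and $\|Tx\|\ge s_i\|x\|$ on $V_{i-1}^\perp$.

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** For $s\ge1$ we have $\phi_k(s)=1/s$, and the scalar claims are immediate. For $q=1-s\in[0,1]$, we have $\phi_k(s)=\sum_{j<k}q^j$, which increases with $q$. This formula and $q^k\le1/(1+ks)$ give (1). Next,
$$\frac{\phi_l(s)}{\phi_k(s)}=1+\frac{\sum_{k\le j<l}q^{j-k+1}}{\sum_{j<k}q^{j-k+1}}.$$
The numerator has positive exponents and the denominator has nonpositive exponents, so the ratio is nondecreasing in $q$.

Passing from $D_k$ to $D_l$ therefore multiplies each of the first $r$ entries by at least $\phi_l(s_r)/\phi_k(s_r)$, and each remaining entry by at most that factor. So $\tau_r$ cannot increase. ∎

**Proof of Proposition 3.1.** (a) Let $P^\pi$ be the cyclic shift and $A=aI$. As $\gamma a\to1$, we have $M_n\to\mathbf 1\mathbf 1^\top$ and $M_{n+1}\to I+\mathbf 1\mathbf 1^\top$. Hence $\tau_1(M_n)\to0$. For $1\le r<n/2$, we have $\tau_r(M_{n+1})\to(n-r)/(2n)>1/4$.

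(b) Put $y=1/k$, $q=1-y$ and $v=(1,1)^\top/\sqrt2$. Choose a unit vector $e\in\mathbb R^2$ with $\langle e,v\rangle=\sqrt q$. We begin with the boundary instance
$$\gamma=1,\qquad P^\pi=vv^\top\oplus(1),\qquad A=ee^\top\oplus(q+y^2/4).$$
Write $p_j=\phi_j(y)$. In a suitable orthonormal basis,
$$M_j=\begin{pmatrix}p_j&0\\ \sqrt{qy}\,p_{j-1}&1\end{pmatrix}\oplus(b_j),\qquad b_j=\phi_j(y-y^2/4).$$

Let $a_j$ be the norm of the first block. Comparing with its first column and with its Frobenius norm gives
$$0\le a_j^2-p_j^2-qy\,p_{j-1}^2\le1.$$
For $j\ge k$ we have $p_j\ge k/2$, so $a_j=p_j(1+y/2+O(y^2))$. The other singular value of this block is $p_j/a_j\le1$.

For $j=uk$ with $u\in\{1,2,\infty\}$, Taylor expansion gives
$$b_j=p_j\Big(1+\frac y4\,\omega(u)+O(y^2)\Big),\qquad \omega(u)=1-\frac u{e^u-1},\qquad\omega(\infty)=1.$$
At these indices, and for large $k$, we thus have $a_j>b_j>1$ and
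$$r_j=\frac{b_j}{a_j}=1-\frac y2+\frac y4\,\omega(u)+O(y^2).$$
Since $\omega(2)-\omega(1)>1/4$, the claimed inequality follows.

The first block of $S$ has rank one and nonzero eigenvalue $\lambda_1=q$. The second block is $\lambda_2=q+y^2/4>\lambda_1$. Hence $a_j=a_\infty+O(\lambda_1^j)$, whereas $b_j=b_\infty(1-\lambda_2^j)$. So $r_j$ converges to $r_\infty$ and is eventually strictly below it. This excludes an infinite nonincreasing subsequence.

All these strict inequalities persist under a small block-diagonal perturbation to $\gamma<1$ and $0\prec A\prec I$. Such an $A$ is the smoother of the kernel $G=cA(I-A)^{-1}$. ∎

## B Proofs for Section 4.1

Assume (2). Taking $j=0$ shows that $\kappa\ge1$.

**Lemma B.1 (upper bound).** *For all $k$ and $i$, we have $\sigma_i(M_k)\le2\kappa\min(k,1/s_i)\le4\kappa\phi_k(s_i)$.*

*Proof.* Clearly $\|M_k\|\le\kappa k$. Suppose $s_i>0$. Since $M_kT=I-S^k$, every $x\in V_{i-1}^\perp$ satisfies
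$$\|M_kTx\|\le2\kappa\|x\|\le\frac{2\kappa}{s_i}\|Tx\|.$$
The subspace $TV_{i-1}^\perp$ has dimension $n-i+1$, so $\sigma_i(M_k)\le2\kappa/s_i$. The last inequality of the lemma is (1). ∎

**Lemma B.2 (one of two iterations is good).** *Let $k,m\ge1$, and suppose $\kappa(m-1)s_i\le1$. Then*
$$\max\big\{\sigma_{\lceil i/2\rceil}(M_k),\ \sigma_{\lceil i/2\rceil}(M_{k+m})\big\}\ge\frac m{4\kappa}.$$

*Proof.* We have $mI-M_m=\sum_{j=1}^{m-1}M_jT$. For a unit vector $x\in V_i$, this gives
$$\|mx-M_mx\|\le\kappa\binom m2s_i\le\frac m2.$$
Hence $\sigma_i(M_m)\ge m/2$. Put $j=\lceil i/2\rceil$, so that $2j-1\le i$. Weyl's inequality applied to $M_m=M_{k+m}-S^mM_k$ yields
$$m/2\le\sigma_{2j-1}(M_m)\le\sigma_j(M_{k+m})+\kappa\,\sigma_j(M_k).$$
The claim follows from $1+\kappa\le2\kappa$. ∎

**Proof of Theorem 4.1.**

**Construction of the iteration.** Fix $K$, and put $B=\lceil8\kappa^2\rceil+1$, so that $9\le B\le10\kappa^2$. Let $p_*\ge0$ be the largest integer with $1+B+\dots+B^{p_*}\le K$. Define
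$$I_p=\{i:\kappa(B^p-1)s_i\le1\}.$$
Each $I_p$ is an initial segment of $\{1,\dots,n\}$, and $I_0$ contains every index.

Start at iteration $K$ and process $p=p_*,p_*-1,\dots,0$ in turn. If $I_p$ is empty, do nothing. Otherwise apply Lemma B.2 with $m=B^p$ and $i=\max I_p$. Add $0$ or $B^p$ to the current iteration, so that the conclusion of the lemma holds at the new one. The final iteration $k$ lies in $[K,2K]$. Let $\mathcal K$ be the set of all iterations obtained in this way.

**Controlling all scales.** The increments made after step $p$ sum to less than $B^p/(B-1)\le B^p/(8\kappa^2)$. Since $\|M_{j+1}-M_j\|\le\kappa$, they change each singular value by at most $B^p/(8\kappa)$. Therefore
$$\sigma_{\lceil i/2\rceil}(M_k)\ge\frac{B^p}{8\kappa}\qquad\text{whenever }p\le p_*\text{ and }i\in I_p .$$

Given $i$, take the largest $p\le p_*$ with $i\in I_p$. If $p<p_*$, then $B^{p+1}>1/(\kappa s_i)$. If $p=p_*$, then $k\le2K<\frac94B^{p+1}$. In both cases (1) gives $B^{p+1}\ge4\phi_k(s_i)/(9\kappa)$. Hence
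$$\sigma_{\lceil i/2\rceil}(M_k)\ge\frac{4\phi_k(s_i)}{9\kappa\cdot10\kappa^2\cdot8\kappa}=\frac{\phi_k(s_i)}{180\kappa^4}.$$
Together with Lemma B.1, this proves (3).

**Passing to effective rank.** Each index occurs at most twice as $\lceil i/2\rceil$. So for $k\in\mathcal K$ and $r\ge0$,
$$\frac1{360\kappa^4}\sum_{i>2r}\phi_k(s_i)\le\sum_{i>r}\sigma_i(M_k)\le4\kappa\sum_{i>r}\phi_k(s_i).$$
Dividing by the case $r=0$ gives
$$C^{-1}\tau_{2r}(D_k)\le\tau_r(M_k)\le C\,\tau_r(D_k).$$
These inequalities and Lemma 2.1 prove (4). ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 4.2

The upper bound is Lemma B.1. For the lower bound, let $N=\lceil\kappa\rceil$. Since $TM_k=I-S^k$,
$$I=\Big(\sum_{j<N}S^{jk}\Big)TM_k+\frac1kS^{Nk}M_k+Z,$$
where
$$Z=S^{Nk}\Big(I-\frac{M_k}k\Big)=\frac1k\sum_{j<k}\sum_{a<j}S^{Nk+a}T .$$
By (5), $\|Z\|\le\frac{k-1}2\cdot\frac\kappa{Nk}\le\frac12$. Therefore, for every $x$,
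$$\|x\|\le2\kappa\big(N\|TM_kx\|+\|M_kx\|/k\big).$$
In particular $M_k$ is invertible. On the $i$-dimensional subspace $M_k^{-1}V_i$,
$$\|x\|\le2\kappa(Ns_i+1/k)\|M_kx\|\le\frac{2\kappa(N+1)}{\phi_k(s_i)}\|M_kx\|.$$
As $N+1\le3\kappa$, the lower bound follows.

The two bounds show that $\tau_r(M_k)$ and $\tau_r(D_k)$ agree within a factor $24\kappa^3$. Lemma 2.1 now gives the rank statement. ∎

### C.2 Proof of Proposition 4.1

**Multiplying by the smoother.** Write $P=P^\pi$ and $E=I-A$. For a complex unit vector $x$, put $y=Ax$, $z=\langle x,Py\rangle$ and $\Delta=1-|z|$. The inner product is linear in its second argument. Since $|z|\le\|Py\|\le\|y\|\le1$ and $E^2\preceq E\preceq I-A^2$,
$$\|Ex\|^2\le\langle x,Ex\rangle\le1-\|y\|^2\le2\Delta,\qquad\|Py-zx\|^2=\|Py\|^2-|z|^2\le2\Delta .$$
It follows that
$$|z-\langle y,Py\rangle|=\big|z\langle Ex,x\rangle+\langle Ex,Py-zx\rangle\big|\le4\Delta .$$
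The hypothesis on $P$ then gives
$$\big|\|y\|^2-\langle y,Py\rangle\big|\le b\big(\|y\|^2-|\langle y,Py\rangle|\big)\le5b\Delta .$$
Adding these estimates yields $|1-z|\le(5b+6)\Delta$. The set $\Omega_{5b+6}$ is convex and contains $0$, so it also contains the numerical range of $S=\gamma PA$.

Crouzeix and Palencia (2017) prove that, for a polynomial $\psi$, the norm $\|\psi(S)\|$ is at most $1+\sqrt2$ times the supremum of $|\psi|$ on the numerical range of $S$. We have $r^j(1-r)\le1/(ej)$ on $[0,1]$, and $1+\sqrt2<e$. Hence $j\|S^jT\|\le5b+6$. Since also $\|S\|\le1$, condition (5) holds.

**Irreducible aperiodic chains.** The constants and their orthogonal complement are both invariant under $P$. On the complement, the numerical radius $r$ is less than one. Otherwise equality in Cauchy–Schwarz would give a second eigenvalue of modulus one. The numerical range lies in the convex hull of $1$ and the disc of radius $r$, so $b=(1+r)/(1-r)$ works.

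**Reversible state chains.** Let $P_0$ be the state chain. Write a unit vector as $x=v+x^\perp$, where $v$ is its orthogonal projection onto functions of the state. Then $Px=Pv=P_0v+w$, with $w$ orthogonal to functions of the state. Put $\mathcal E=\langle v,(I-P_0)v\rangle$ and $\eta=\mathcal E+\|x^\perp\|^2$. We have
$$\|w\|^2\le\|v\|^2-\|P_0v\|^2\le2\mathcal E,\qquad 1-\eta=\langle v,P_0v\rangle\ge0 .$$
Thus $\langle x,Px\rangle=1-\eta+\langle x^\perp,w\rangle$, where $|\langle x^\perp,w\rangle|\le\eta/\sqrt2$. This point lies in $\Omega_b$ for $b=(\sqrt2+1)/(\sqrt2-1)<6$. ∎

### C.3 Proof of Theorem 4.3

Here $\lesssim$ hides constants that depend only on $\nu$. By continuity we may assume $A\succ0$.

**Functional calculus.** Put $H=A^{1/2}PA^{1/2}$, so that $S=A^{-1/2}HA^{1/2}$. Then $T$ is diagonalizable with spectrum in $J=[0,1+\nu]$. For $\psi:J\to\mathbb R$,
$$\psi(T)=A^{-1/2}\psi(I-H)A^{1/2},\qquad\text{so}\qquad A\psi(T)=\psi(T)^\top A.\tag{C.1}$$
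Write $\psi(y)=\psi(1)+(1-y)\psi_1(y)$, with $\psi_1(1)=0$. Then
$$\psi(T)=\psi(1)I+PA^{1/2}\psi_1(I-H)A^{1/2}.$$
With $J_1=J\cap[3/4,5/4]$, and for $\psi$ differentiable on $J_1$, this gives
$$\|\psi(T)\|\le|\psi(1)|+\sup_J|\psi_1|\lesssim\sup_J|\psi|+\sup_{J_1}|\psi'|.\tag{C.2}$$
This bound does not involve the condition number of $A$.

The first inequality in (C.2) gives, for $j\ge1$,
$$j\|S^jT\|\le\sup_{q\in[-\nu,1]}j|q|^{j-1}(1-q)\le\frac2{1-\nu}.$$
Also $\|S\|\le1$. So Theorem 4.2 proves (6) for bounded $k$, and we may assume that $k$ is large in terms of $\nu$.

**Scalar estimates.** For $y\in J$, put
$$q=1-y,\qquad p(y)=\sum_{j<k}q^j>0,\qquad g=1/p,\qquad h=g-y=q^kg.$$
Then $M_k^{-1}=T+h(T)$. On $[0,1]$ we have $g=1/\phi_k$, and $0\le h\le1/k$ by (1). We claim that on $J$,
$$|h^{(j)}(y)|\lesssim\frac1{k(y+1/k)^j}\quad(j=0,1,2),\qquad-\tfrac34\le h'(y)\le1.\tag{C.3}$$

First let $y\in[0,1]$ and $u=y+1/k$. Derivatives are taken in $y$. Comparing coefficients of powers of $q$ gives $0\le-p'\le p^2$ and $0\le p''\le2p^3$. Hence
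$$g\le u,\qquad0\le g'\le1,\qquad|g''|\le2p\le4/u.$$
Since $ku\ge1$, the product rule gives $|h^{(j)}|\lesssim q^{k-2}k^ju$. Thus
$$ku^j|h^{(j)}|\lesssim(1+ky)^3e^{-ky/2}\lesssim1 .$$
Moreover,
$$p^2+p'=\sum_{m=k-1}^{2k-2}(2k-1-m)q^m\le\binom{k+1}2q^{k-1},\qquad-p'\ge\binom k2q^{k-2}.$$
So $p^2\le-4p'$, which says $g'\ge1/4$. This proves (C.3) on $[0,1]$.

On $[1,1+\nu]$, the function $h=yq^k/(1-q^k)$ and its first two derivatives are $O(k^2\nu^{k-2})$. So (C.3) holds there for large $k$.

By (C.2) and (C.3), $\|h(T)\|\lesssim1/k$. Weyl's inequality gives $|1/\sigma_i(M_k)-s_i|\lesssim1/k$. Together with (1), this proves (6) when $s_i\ge1/4$. From now on, fix $i$ with $s_i<1/4$.

**The path.** For $\theta\in[0,1]$, put
$$f(y)=y+\theta h(y),\qquad\Gamma=f(T),$$
and let $t=t(\theta)$ be the $i$-th smallest singular value of $\Gamma$. We have $1/4\le f'\le2$ on $J$, and $f(0)=\theta/k$.

For $\theta>0$, the identity $\Gamma=(I-(1-\theta)S^k)M_k^{-1}$ gives $\|\Gamma^{-1}\|\le k/\theta$. Hence $t\ge\theta/k$. Weyl's inequality gives $t\le1/2$ for large $k$. There is therefore a unique $s=s(\theta)\in[0,1/2]$ with $f(s)=t$. It satisfies $s(0)=s_i$ and $t\le s+1/k$.

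In the next two lemmas, $\theta>0$, and $x,x'$ are unit vectors with $\Gamma x=tx'$ and $\Gamma^\top x'=tx$.

**Lemma C.1 (the singular vectors are close).** *We have $\|x'-x\|^2\lesssim t$.*

*Proof.* Since $\|\Gamma-T\|\lesssim\theta/k\le t$, both $\|Tx\|$ and $\|T^\top x'\|$ are $\lesssim t$. Put $E=I-A$. For $\|v\|\le1$, the inequality $E^2\preceq I-A^2$ gives
$$\|Ev\|^2\le2(1-\|Av\|).$$
Take $v=x$. Since $\|Ax\|\ge\|Sx\|\ge1-\|Tx\|$, we get $\|Ex\|^2\lesssim t$.

Next take $v=Px'$. Then $Av=x'-T^\top x'$, so $\|Ev\|^2\lesssim t$. As $Ex'=AEv+ET^\top x'$, we also get $\|Ex'\|^2\lesssim t$.

By (C.1), $\Gamma^\top A=A\Gamma$. Therefore
$$(\Gamma^\top+tI)(Ax-x')=-tE(x+x').$$
The function $t/(f+t)$ lies in $(0,1]$ on $J$. Its derivative is bounded on $J_1$, where $f\ge3/16$. So (C.2) gives $\|t(\Gamma+tI)^{-1}\|\lesssim1$. Hence $\|Ax-x'\|\lesssim\sqrt t$. Finally, $x-x'=(Ax-x')+Ex$. ∎

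**Lemma C.2 (the error is of second order).** *We have $|\langle x',h(T)x\rangle-h(s)|\lesssim t/k$.*

*Proof.* Define the following functions, extended continuously to $y=s$:
$$\rho(y)=\frac{h(y)-h(s)-h'(s)(y-s)}{(y-s)^2},\qquad F(y)=\frac{f(y)-t}{y-s}\in[\tfrac14,2].$$
Put $\beta=h'(s)/f'(s)$ and $\chi=\rho/(f'(s)F^2)$. Since $f-t=(y-s)+\theta(h-h(s))$ and $1-\beta\theta=1/f'(s)$,
$$h=h(s)+\beta(f-t)+(f-t)^2\chi.\tag{C.4}$$

Let $u=s+1/k$, so that $t\le u\le1$. We show that $|\rho|\lesssim1/(ku^2)$ on $J$.

- If $|y-s|\le u/2$, every $\xi$ between $y$ and $s$ has $\xi+1/k\ge u/2$. Taylor's theorem and (C.3) give the bound.
- If $|y-s|>u/2$, the bound follows from $|h|\lesssim1/k$ and $|h'(s)|\lesssim1/(ku)$.

On $J_1$ we have $|y-s|\ge1/4$, so $|\rho'|\lesssim1/(ku)$ and $|F'|\lesssim1$ there. Now (C.2) and (C.3) give
$$t^2\|\chi(T)\|\lesssim1/k,\qquad|\beta|t+|h(s)|\lesssim1/k.$$

Put $d=x'-x$. Then
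$$(\Gamma-tI)x=td,\qquad(\Gamma-tI)^\top x'=-td,\qquad\langle x',x\rangle=1-\tfrac12\|d\|^2 .$$
Evaluating (C.4) at $T$ gives the exact identity
$$\langle x',h(T)x\rangle-h(s)=\tfrac12\big(\beta t-h(s)\big)\|d\|^2-t^2\langle d,\chi(T)d\rangle .$$
The right side is $\lesssim\|d\|^2/k$ in absolute value, and Lemma C.1 applies. ∎

**Integrating along the path.** The symmetric matrix $\left(\begin{smallmatrix}0&\Gamma\\ \Gamma^\top&0\end{smallmatrix}\right)$ is affine in $\theta$. By Rellich's theorem (Kato, 1976, Chapter II, §6), its eigenvalues and an orthonormal eigenbasis can be chosen analytic in $\theta$. So for all but finitely many $\theta$,
$$\frac{dt}{d\theta}=\langle x',h(T)x\rangle$$
for some singular pair $x,x'$ as above.

The functions $t(\theta)$ and $s(\theta)$ are Lipschitz. Differentiating $t=s+\theta h(s)$ gives $dt/d\theta=h(s)+f'(s)\,ds/d\theta$. By Lemma C.2, almost everywhere,
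$$\Big|\frac{ds}{d\theta}\Big|\lesssim\frac tk\le\frac{s+1/k}k .$$
Gronwall's inequality yields $|s(1)-s_i|\lesssim(s_i+1/k)/k$.

We have $1/\sigma_i(M_k)=t(1)=g(s(1))$. Also $|g'|\le1$ on $[0,1]$, and $s_i+1/k\le2g(s_i)$ by (1). Therefore
$$\Big|\frac{\phi_k(s_i)}{\sigma_i(M_k)}-1\Big|=\frac{|g(s(1))-g(s_i)|}{g(s_i)}\lesssim\frac1k .$$
This proves (6).

By (6), the ratios $\sigma_i/\sigma_j$ and the tail fractions $\tau_r$ of $M_k$ agree with those of $D_k$ within a factor $e^{2C/k}$. The same holds at iteration $l\ge k$. Lemma 2.1 now gives the two monotonicity statements. ∎

## D Proofs for Section 4.3

**Proof of Corollary 4.1.** By (1) and $L\le n^\alpha$,
$$\phi_k(s_i)\asymp v_i:=\min\big(L,(n/i)^\alpha\big).$$
Theorem 4.1 or Theorem 4.2 gives $\sigma_i(M_k)\lesssim v_i$ and $\sum_i\sigma_i(M_k)\asymp\sum_iv_i$. We estimate these sums by comparison with integrals.

- **Case $\alpha>1$.** The total is of order $nL^{1-1/\alpha}$. The tail beyond $r$ is $\lesssim n(n/r)^{\alpha-1}$, and the first $r$ terms sum to $\lesssim rL$. These give the upper and lower bounds on the rank, respectively.
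- **Case $\alpha=1$.** The total is of order $n\log L$, and the tail beyond $r$ is $\lesssim n\log(n/r)$. So $\tau_r(M_k)\le\delta$ once $r\ge nL^{-c_0}$, for a sufficiently small $c_0>0$.
- **Case $\alpha<1$.** The total is of order $n$, and the first $r$ terms sum to $\lesssim n(r/n)^{1-\alpha}$. Capturing a fraction $1-\delta$ therefore requires $r\gtrsim n$. ∎

**The torus example.** By Fourier diagonalization, the $i$-th smallest eigenvalue $\lambda_i$ of $I-P^\pi$ is of order $((i-1)/n)^{2/d}$. With $\varepsilon=1-\gamma$, we have $\|S-P^\pi\|\le2\varepsilon$ and $\|S\|\le1-\varepsilon$. Hence $|s_i-\lambda_i|\le2\varepsilon$ and $s_i\ge\varepsilon$, so $s_i\asymp\varepsilon+\lambda_i$. Proposition 4.1 gives (5), so the corollary applies at every iteration for which $2\le L\le n^{2/d}$.
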